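# A short proof of the convergence rate of sparse transition matrix estimation in time-varying vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the rate of convergence of the kernel smoothed, $\ell^1$-regularized estimator of Ding, Qiu and Chen for high-dimensional time-varying vector autoregressions. An induction over time, in which one matrix is contracted in trace norm, replaces the Hanson–Wright inequality and the matrix estimates needed to apply it. The coordinates of the innovations need not be independent. We obtain the entrywise and Frobenius bounds of the original theorem with explicit constants. Its spectral norm bound is false as stated: we give a counterexample, and we prove the bound for the thresholded estimator. We also show that the Frobenius bound needs a larger tuning parameter when the logarithm of the dimension far exceeds the effective sample size.

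## 1. Introduction

A time-varying vector autoregression (TV-VAR) describes a panel of series whose mutual influence drifts over time. The observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ satisfy
$$
\mathbf x_m=A_m\mathbf x_{m-1}+\mathbf e_m, \tag{1.1}
$$
with deterministic matrices $A_m$ and iid centered innovations $\mathbf e_m$. For stationary Gaussian models, Han, Lu and Liu [5] estimated a sparse transition matrix by minimizing its $\ell^1$ norm under relaxed Yule–Walker equations. Ding, Qiu and Chen [4] localized this program with a kernel. Their main result, [4, Theorem 3.2], bounds the error in the entrywise, spectral and Frobenius norms.

Most of the work in such a result goes into a deviation bound for sample autocovariances. The usual route [1, 4, 5] treats each entry as one quadratic form in the whole path. In [4] this requires block matrices with infinitely many columns, Frobenius and spectral estimates for their products, and the Hanson–Wright inequality [8]. Ziemann [12] has simplified the proof of that inequality, although his argument still uses a Gaussian comparison, and the matrix estimates are still needed to apply it.

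Our proof dispenses with all three ingredients. When the last innovation is integrated out of an exponential moment, a centered quadratic form in the current state becomes a *smaller* centered quadratic form in the previous state. The Chernoff bound therefore proceeds one term at a time, as for independent summands. Lags zero and one are handled together, and no concentration theorem is quoted.

Backward conditioning of this kind underlies the Riccati recursion of risk-sensitive control [6]. It has been used for scalar Gaussian autoregressions in [9, Appendix C] and for Gaussian lower tails in [11]. Our contribution is to center the recursion and measure it in trace norm, which makes it a dimension-free contraction for sub-Gaussian noise. The trace norm bound for a single vector is essentially [10, Proposition 2.4]. The deterministic part of the proof condenses the arguments of [3, 5].

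The spectral norm assertion of [4] cannot be proved in its original form. The program controls the rows of the error, whereas the last step of the proof in [4] also needs its columns. Krampe and Paparoditis [7] pointed out this obstacle for row-wise estimators of stationary models and overcame it by thresholding, following [2]. We show that the assertion is in fact false, and that their remedy works at the threshold which [4] uses for pattern recovery.

Section 2 recalls the estimator. Section 3 states the rate and the counterexample, and Section 4 contains the proofs.

We follow the notation of [4]. For a matrix $M$, $\rho(M)$ is the spectral norm, $|M|_F$ the Frobenius norm, and $|M|_\infty$ the largest absolute entry. The largest absolute row and column sums are $|M|_{\ell^1}$ and $|M|_{\ell^\infty}$, and $[M]_{*j}$ is the $j$th column. The trace norm, that is, the sum of the singular values, is $|M|_*$. The Euclidean norm is $|\cdot|$ and the coordinate vectors are $\mathbf f_j$. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\mathbf v^\top\xi}\le e^{\sigma^2|\mathbf v|^2/2}$ for all $\mathbf v$. Such a vector is centered and has covariance at most $\sigma^2I$.

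## 2. Method and algorithm

Let $t_m=m/n$, let $b_n$ be a bandwidth with $b_n\to0$ and $N:=nb_n\to\infty$, and let $K$ be a bounded probability density on $[-1,1]$. Put
$$
\Sigma_{i,\ell}=\mathbb E\,\mathbf x_i\mathbf x_{i+\ell}^\top,\qquad
\hat\Sigma_{i,\ell}=\sum_{m=1}^n w(t_i,m)\,\mathbf x_m\mathbf x_{m+\ell}^\top,\qquad
w(t,m)=\frac{K((t-t_m)/b_n)}{\sum_{l=1}^nK((t-t_l)/b_n)} .
$$
Fix an integer $i\in[N+1,\,n-N+1]$. By (1.1), $\Sigma_{i-1,1}=\Sigma_{i-1,0}A_i^\top$. The estimator $\hat A_i$ of [4] takes as its $j$th row any solution of
$$
\text{minimize } |\mathbf u|_1\quad\text{subject to}\quad
\big|[\hat\Sigma_{i-1,1}]_{*j}-\hat\Sigma_{i-1,0}\mathbf u\big|_\infty\le\tau,\quad
\big|[\hat\Sigma_{i,-1}^\top]_{*j}-\hat\Sigma_{i-1,0}\mathbf u\big|_\infty\le\tau. \tag{2.1}
$$
The window around $t_i$ is the window around $t_{i-1}$ shifted by one step. Hence the two constraints are identical whenever they involve only the observed vectors $\mathbf x_1,\dots,\mathbf x_n$. In particular, the second one gives no further control of the columns.

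With the threshold $u_\sharp$ of [4], define $\tilde A_i$ by
$$
u_\sharp=2\tau|\Sigma_{i-1,0}^{-1}|_{\ell^1},\qquad
\tilde A_{i,jk}=\hat A_{i,jk}\,\mathbf 1(|\hat A_{i,jk}|>u_\sharp).
$$

## 3. Asymptotic properties

### 3.1. Rate of convergence

Let $d\ge2$ and $N\ge1$. As in the proofs of [4], $(\mathbf x_m)$ is the causal solution of (1.1) on the integers, $\bar\rho=\sup_m\rho(A_m)<1$, and $\Sigma_{i-1,0}$ is invertible. We assume the following.

1. For some $0\le\alpha<1$, $A_i\in\mathcal G_\alpha(s,M_d)$. That is, each row and each column $\mathbf a$ of $A_i$ satisfies $\sum_k|a_k|^\alpha\le s$ and $|\mathbf a|_1\le M_d$, where $0^0=0$.
2. For $\ell=0,1$ and $0\le m\le n$, $|\Sigma_{m,\ell}-\Sigma_\ell(t_m)|_\infty\le C_0/n$, where the entries of the function $\Sigma_\ell(\cdot)$ have first and second derivatives bounded by $C_0$.
3. The innovations are $\sigma$-sub-Gaussian.
4. For $t\in\{t_{i-1},t_i\}$, $\max_m w(t,m)\le C_K/N$ and $\big|\sum_m w(t,m)(t_m-t)\big|\le C_K/N$.

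Assumptions 1 and 2 are those of [4], with the $O(1/n)$ error of the locally stationary approximation made explicit. Assumption 3 is weaker than its counterpart in [4], which asks for iid sub-Gaussian coordinates. Assumption 4 records the two properties of the weights used in the proof of [4, Lemma 6.2]. By comparing Riemann sums with integrals, it holds for large $N$ whenever $K$ has bounded variation and $\int vK(v)\,dv=0$. The Epanechnikov kernel is an example.

Set
$$
\omega_n=\sqrt{\frac{\log d}{N}}\ \vee\ \frac{\log d}{N}.
$$

**Theorem 3.1.** *Under Assumptions 1–4 there is a constant $C=C(\bar\rho,\sigma,C_0,C_K)$ such that, if*
$$
\tau\ge C(1+M_d)(b_n^2+\omega_n), \tag{3.1}
$$
*then with probability at least $1-2d^{-1}$ the programs (2.1) are feasible and every choice of solutions satisfies*
$$
|\hat A_i-A_i|_\infty\le u_\sharp, \tag{3.2}
$$
$$
|\hat A_i-A_i|_{\ell^1}\le 2s\,u_\sharp^{1-\alpha}, \tag{3.3}
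$$
$$
d^{-1}|\hat A_i-A_i|_F^2\le 2s\,u_\sharp^{2-\alpha}, \tag{3.4}
$$
$$
\rho(\tilde A_i-A_i)\le 3s\,u_\sharp^{1-\alpha}. \tag{3.5}
$$

When $\log d\le N$, condition (3.1) is the tuning condition of [4], and (3.2) and (3.4) are the entrywise and Frobenius bounds stated there. This is the only range in which $u_\sharp$ can be small. For larger $d$, [4] omits the term $(\log d)/N$. Remark 4.1 shows that this omission is harmless for (3.2) but makes (3.4) false. The pattern recovery results of [4] rely only on (3.2).

### 3.2. Spectral norm without thresholding

The remaining assertion of [4, Theorem 3.2] is that, with the same probability,
$$
\rho(\hat A_i-A_i)\le C(\alpha)\,s\,\big(\tau|\Sigma_{i-1,0}^{-1}|_{\ell^1}\big)^{1-\alpha}. \tag{3.6}
$$
In the following stationary Gaussian model, many rows of $\hat A_i$ select the same spurious predictor.

**Example 3.1 (A layered design).** Let $k\ge1$, $p=2^k$, $0<\tau\le1$ and $\mathbf g=(2,1,\dots,1)^\top\in\mathbb R^p$. For $0\le q\le k$, let
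$$
\mathbf v_q=(p+3)^{-1/2}\big(\sqrt{2^{k-q}+3},\ \sqrt{2^{k-q}},\dots,\sqrt{2^{k-q}},\ 0,\dots,0\big)^\top\in\mathbb R^p
$$
have $2^q$ nonzero entries. These are unit vectors, with $\mathbf v_0=\mathbf f_1$ and $\mathbf v_k=\mathbf g/|\mathbf g|$. Moreover $\mathbf v_q=U_q\mathbf v_{q-1}$ for an orthogonal matrix $U_q$ that rotates the disjoint coordinate planes $(j,j+2^{q-1})$, $j\le2^{q-1}$, and fixes the other coordinates.

Let $J=5(p+3)(k+1)$. By the intermediate value theorem there is an $r\in(1/2,1)$ such that
$$
r^{2k}(r^2+r^4+\dots+r^{2J})=4(p+3)a,\qquad\text{where } a=1+r^2+\dots+r^{2k}. \tag{3.7}
$$
Divide the state into blocks $l=0,\dots,J+k+1$, of dimension $1$ for $l<J$ and $p$ otherwise. Thus $d\asymp k2^k$. With standard Gaussian innovations and $\theta=\tau/(2a)$, let
$$
\mathbf x^{(0)}_m=\mathbf e^{(0)}_m,\qquad \mathbf x^{(l)}_m=B_l\mathbf x^{(l-1)}_{m-1}+\mathbf e^{(l)}_m,
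$$
$$
B_l=r\ \ (1\le l<J),\qquad B_J=r\mathbf f_1,\qquad B_{J+q}=rU_q\ \ (1\le q\le k),\qquad B_{J+k+1}=\theta I_p .
$$
Write $A$ for the transition matrix and $\Sigma$ for the covariance matrix of this process, and use the Epanechnikov kernel.

**Theorem 3.2.** *In Example 3.1, $\rho(A)=r<1$, $|\Sigma^{-1}|_{\ell^1}\le3$, and $A\in\mathcal G_\alpha(2,2)$ for every $\alpha\in[0,1)$. For all sufficiently large $n$, condition (3.1) holds and, with probability at least $1-2d^{-1}$, every choice of solutions of (2.1) satisfies*
$$
\rho(\hat A_i-A)\ge\frac{\sqrt{2^k-1}}{18(k+1)}\,\tau\ \asymp\ \frac{\sqrt d}{(\log d)^{3/2}}\,\tau .
$$

Take $\tau=d^{-1/4}$ and let $k\to\infty$. All hypotheses of [4, Theorem 3.2] hold, the right side of (3.6) tends to zero, and the left side tends to infinity. So (3.6) fails for every $\alpha$. Here $\rho(A)$ varies with $k$, which is allowed because the constant in (3.6) depends on $\alpha$ alone. We make no claim about a version of (3.6) whose constant also depends on $\bar\rho$.

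## 4. Proofs

**Lemma 4.1.** *If $\xi$ is $1$-sub-Gaussian and $H$ is symmetric with $|H|_*\le1/4$, then*
$$
\mathbb E\exp\big(\xi^\top H\xi-\mathbb E\,\xi^\top H\xi\big)\le\exp(16|H|_*^2).
$$

**Proof of Lemma 4.1.** The left side is convex in $H$. By the spectral theorem, $H$ is a convex combination of matrices $\lambda\mathbf v\mathbf v^\top$ with $|\mathbf v|=1$ and $|\lambda|=|H|_*$, so it suffices to treat these. For $Z=\mathbf v^\top\xi$, integrating $\mathbb P(|Z|>t)\le2e^{-t^2/2}$ gives $\mathbb EZ^{2q}\le2^{q+1}q!$. Hence
$$
\mathbb Ee^{\lambda Z^2}\le1+\lambda\mathbb EZ^2+2\sum_{q\ge2}(2|\lambda|)^q\le\exp(\lambda\mathbb EZ^2+16\lambda^2).\qquad\square
$$

The next lemma is the main step.

**Lemma 4.2.** *Let $\mathbf z_m=F_m\mathbf z_{m-1}+\eta_m$, where $F_m$ is deterministic with $\rho(F_m)\le r<1$, $\eta_m$ is independent of $(\mathbf z_l)_{l<m}$, and all $\mathbf z_m$ and $\eta_m$ are $1$-sub-Gaussian. Write $Q_m(H)=\mathbf z_m^\top H\mathbf z_m-\mathbb E\,\mathbf z_m^\top H\mathbf z_m$. If $0<h\le(1-r)/8$ and $G_1,\dots,G_L$ are symmetric with $|G_m|_*\le(1-r)h$, then*
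$$
\mathbb E\exp\Big(\sum_{m=1}^LQ_m(G_m)\Big)\le\exp(36Lh^2).
$$

**Proof of Lemma 4.2.** We induct on $L$, requiring of the last matrix $H=G_L$ only that $|H|_*\le h$. The case $L=1$ is Lemma 4.1. For $L\ge2$, write $F=F_L$, $\eta=\eta_L$ and $\mathbf y=F\mathbf z_{L-1}$, so that
$$
Q_L(H)=Q_{L-1}(F^\top HF)+2\mathbf y^\top H\eta+\big(\eta^\top H\eta-\mathbb E\,\eta^\top H\eta\big).
$$
Condition on the past. By the Cauchy–Schwarz inequality, the sub-Gaussianity of $\eta$, and Lemma 4.1 applied to $2H$, the sum of the last two terms has exponential moment at most $\exp(4|H\mathbf y|^2+32h^2)$. Furthermore,
$$
|H\mathbf y|^2=Q_{L-1}(F^\top H^2F)+\mathbb E|H\mathbf y|^2,\qquad \mathbb E|H\mathbf y|^2\le\operatorname{tr}H^2\le h^2 .
$$
Therefore
$$
\mathbb E\big[e^{Q_L(H)}\,\big|\,\mathbf z_1,\dots,\mathbf z_{L-1}\big]\le e^{Q_{L-1}(H')+36h^2},\qquad H'=F^\top(H+4H^2)F .
$$
Now $|H'|_*\le r^2(1+4h)h\le rh$, so $|G_{L-1}+H'|_*\le h$. The induction hypothesis, with $G_{L-1}+H'$ as the last matrix, completes the proof. $\square$

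**Lemma 4.3.** *Under Assumptions 2–4 there is a constant $C_1=C_1(\bar\rho,\sigma,C_0,C_K)$ such that, with probability at least $1-2d^{-1}$,*
$$
|\hat\Sigma_{i-1,0}-\Sigma_{i-1,0}|_\infty\vee|\hat\Sigma_{i-1,1}-\Sigma_{i-1,1}|_\infty\vee|\hat\Sigma_{i,-1}^\top-\Sigma_{i-1,1}|_\infty\le C_1(b_n^2+\omega_n). \tag{4.1}
$$

**Proof of Lemma 4.3.** Each of the three estimates has the form $\sum_mw_m\mathbf x_m\mathbf x_{m+\ell}^\top$, where $\ell\in\{0,1\}$ and $w_m$ is either $w(t_{i-1},m)$ or $w(t_i,m+1)$. Both weight sequences are supported on the $L\le3N$ indices with $|t_m-t_{i-1}|\le b_n$. By Taylor's formula and Assumptions 2 and 4, the bias of each entry is at most $C_0(2/n+C_K/N+b_n^2/2)$, which is of the required order.

For the random part, put $\delta=\sqrt{(1-\bar\rho^2)/2}$, $r=\sqrt{1-\delta^2}$ and
$$
\mathbf z_m=\frac\delta\sigma\begin{pmatrix}\mathbf x_{m+1}\\ \delta\mathbf x_m\end{pmatrix},\qquad
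F_m=\begin{pmatrix}A_{m+1}&0\\ \delta I&0\end{pmatrix},\qquad
\eta_m=\frac\delta\sigma\begin{pmatrix}\mathbf e_{m+1}\\ 0\end{pmatrix}.
$$
Then $\mathbf z_m=F_m\mathbf z_{m-1}+\eta_m$ and $\rho(F_m)^2\le\bar\rho^2+\delta^2=r^2$. The vector $\eta_m$ is $\delta$-sub-Gaussian. The vector $\mathbf z_m$ is a sum of independent terms that are $\delta r^q$-sub-Gaussian, $q\ge0$, so it is $1$-sub-Gaussian because $\sum_q\delta^2r^{2q}=1$.

Let $Y$ be the $(j,k)$ entry of $\sum_mw_m(\mathbf z_m\mathbf z_m^\top-\mathbb E\,\mathbf z_m\mathbf z_m^\top)$. Apply Lemma 4.2 on the window with
$$
h=\frac{1-r}{8}\Big(\sqrt{\frac{\log d}{N}}\wedge1\Big),\qquad
\lambda=\frac{(1-r)hN}{C_K},\qquad
G_m=\pm\frac{\lambda w_m}{2}\big(\mathbf f_j\mathbf f_k^\top+\mathbf f_k\mathbf f_j^\top\big),
$$
noting that $|G_m|_*=\lambda w_m\le(1-r)h$. It gives $\mathbb Ee^{\pm\lambda Y}\le e^{108Nh^2}\le d^2$. By Markov's inequality, outside an event of probability at most $2d^{-6}$,
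$$
|Y|\le\frac{8\log d}{\lambda}=\frac{64C_K}{(1-r)^2}\,\omega_n. \tag{4.2}
$$
Over the $4d^2$ entries and the two weight sequences, the total failure probability is at most $16d^{-4}\le2d^{-1}$. The three estimates are constant multiples of blocks of $\sum_mw_m\mathbf z_m\mathbf z_m^\top$, so (4.1) follows. $\square$

**Proof of Theorem 3.1.** Take $C=2C_1$ and work on the event (4.1). Write $\Sigma=\Sigma_{i-1,0}$, and let $\beta^\top$ be the $j$th row of $A_i$, so that $[\Sigma_{i-1,1}]_{*j}=\Sigma\beta$. If $|\mathbf u|_1\le M_d$, both residual vectors in (2.1) are within $\tau/2$ of $\Sigma(\beta-\mathbf u)$ in each coordinate. Thus
$$
|\mathbf u|_1\le M_d\ \text{ and }\ |\Sigma(\mathbf u-\beta)|_\infty\le\tau/2\quad\Longrightarrow\quad\mathbf u\text{ is feasible}. \tag{4.3}
$$
In particular $\beta$ is feasible, so any solution $\hat\beta$ has $|\hat\beta|_1\le|\beta|_1\le M_d$. The same comparison at $\mathbf u=\hat\beta$ yields
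$$
|\Sigma(\hat\beta-\beta)|_\infty\le\tfrac32\tau,\qquad\text{hence}\qquad|\hat\beta-\beta|_\infty\le\tfrac34u_\sharp. \tag{4.4}
$$
This proves (3.2).

All real $a,b$ satisfy $|b-a|\le|b|-|a|+2(|a|\wedge|b-a|)$. Summing over coordinates and using $|\hat\beta|_1\le|\beta|_1$, we get
$$
|\hat\beta-\beta|_1\le2\sum_k(|\beta_k|\wedge u_\sharp)\le2s\,u_\sharp^{1-\alpha}.
$$
This is (3.3), and multiplying it by (3.2) gives (3.4).

Finally, let $a$ be an entry of $A_i$ and use (4.4). If its estimate is discarded by thresholding, the error is $|a|\le\frac74u_\sharp$. If it is kept, then $|a|>\frac14u_\sharp$ and the error is at most $\frac34u_\sharp$. In either case the error is at most $3(|a|\wedge u_\sharp)$. Every absolute row and column sum of $\tilde A_i-A_i$ is therefore at most $3su_\sharp^{1-\alpha}$. Now (3.5) follows from $\rho(M)^2\le|M|_{\ell^1}|M|_{\ell^\infty}$. $\square$

The rest of this section justifies the two departures from the statement in [4].

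**Proof of Theorem 3.2.** The matrix $A$ is block subdiagonal, so $\rho(A)=\max_l\rho(B_l)=r$. Each row and column has at most two nonzero entries, each of modulus less than one. Hence $A\in\mathcal G_\alpha(2,2)$.

The block $\mathbf x_m^{(l)}$ depends only on the innovations $\mathbf e_{m-q}^{(l-q)}$, $0\le q\le l$. Distinct blocks at the same time are therefore independent. So $\Sigma$ is block diagonal, with blocks $S_0=1$ and $S_l=I+B_lS_{l-1}B_l^\top$. In particular, for $0\le q\le k$,
$$
S_{J+q}=(1+r^2+\dots+r^{2q})I+r^{2q}(r^2+\dots+r^{2J})\,\mathbf v_q\mathbf v_q^\top,
$$
and (3.7) gives $S_{J+k}=a(I+4\mathbf g\mathbf g^\top)$.

Every block has the form $cI+c'\mathbf v\mathbf v^\top$, where $c\ge1$, $c'\ge0$, and $\mathbf v$ is a unit vector whose nonzero entries are within a factor $2$ of one another. Its inverse $c^{-1}\big(I-\frac{c'}{c+c'}\mathbf v\mathbf v^\top\big)$ has absolute row sums at most $1+|\mathbf v|_\infty|\mathbf v|_1\le3$.

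The model does not depend on $n$, so (3.1) holds for large $n$. Work on the event (4.1), and consider row $j\ge2$ of the last block. Its coefficient vector $\beta$ is $\theta\mathbf f_j$, placed in block $J+k$. Let $\mathbf u$ be $\theta\mathbf f_1/2$, placed in the same block. Since $\mathbf g^\top(\mathbf f_1/2-\mathbf f_j)=0$, we have $|\Sigma(\mathbf u-\beta)|_\infty=a\theta=\tau/2$. By (4.3), $\mathbf u$ is feasible, and so $|\hat\beta|_1\le\theta/2$.

Let $(b_1,\dots,b_p)$ be block $J+k$ of $\hat\beta$. The first row of $S_{J+k}$ is $a(17,8,\dots,8)$, and $\frac32\tau=3a\theta$. Thus (4.4) gives
$$
-3\theta\le9b_1+8\sum_{l=1}^pb_l-8\theta\le9b_1-4\theta .
$$
Hence $b_1\ge\theta/9\ge\tau/(18(k+1))$, while the corresponding entry of $A$ is zero. As $j$ ranges over $2,\dots,p$, these $p-1$ errors lie in a single column of $\hat A_i-A$. The Euclidean norm of that column gives the stated lower bound. $\square$

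**Remark 4.1 (The range $\log d>N$).** Suppose that $\log d>N$ and that, as in [4], we only require $\tau\ge C(1+M_d)\big(b_n^2+\sqrt{(\log d)/N}\big)$.

(a) *The entrywise bound still holds.* We take (2.1) to involve only observed data, so that its two constraints coincide. Let $X_{m,j}$ be the $j$th coordinate of $\mathbf x_m$. By the first-order conditions, any minimizer of
$$
\tfrac12\sum_mw_m(X_{m+1,j}-\mathbf u^\top\mathbf x_m)^2+\tau|\mathbf u|_1
$$
is feasible for (2.1). Compare its objective value with that of $\mathbf u=0$. On the event that (4.2) holds for all entries, this gives
$$
\tau|\hat\beta|_1\le\tfrac12\sum_mw_mX_{m+1,j}^2\le C_2\frac{\log d}{N}\le\frac{C_2\tau^2}{C^2},
$$
with $C_2=C_2(\bar\rho,\sigma,C_K)$. Also $|A_i|_\infty\le1\le\tau/C$, and $|\Sigma_{i-1,0}^{-1}|_{\ell^1}\ge1/\rho(\Sigma_{i-1,0})\ge(1-\bar\rho^2)/\sigma^2$. So (3.2) follows when $C$ is large enough.

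(b) *The Frobenius bound fails, whatever its constant.* Fix $n\ge2$ and $b_n$. Take $A_m\equiv0$, $M_d=1$, standard Gaussian innovations and the smallest allowed $\tau$, and let $d\to\infty$. Since $0\in\mathcal G_\alpha(s,1)$ for every $s>0$, the bound would force $\hat A_i=0$ with probability at least $1-2d^{-1}$. On that event $|\hat\Sigma_{i-1,1}|_\infty\le\tau=O(\sqrt{\log d})$.

However, each coordinate exceeds $\sqrt{(\log d)/n}$ at all times $1,\dots,n+1$ with probability $d^{-(n+1)/(2n)+o(1)}$, independently of the others. With probability tending to one, some coordinate does so. Then $|\hat\Sigma_{i-1,1}|_\infty\ge(\log d)/n$, a contradiction.
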